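\documentclass[a4paper]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\uq}{\underline{q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pack}{pack}
\DeclareMathOperator{\polylog}{polylog}

\title{High-Accuracy List-Decodable Regression\\ via Polynomial Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm for list-decodable linear regression with Gaussian covariates of known covariance that attains the optimal error for every list size. With inlier fraction $\alpha$, noise level $\sigma$ and any $k\ge1$, it outputs $e^{O(k)}/\alpha$ vectors, one of which has error $O(\sigma/(\alpha\sqrt k))$. It uses $(d+m)^{O(m)}$ samples and time, where $m=O(k+1/\alpha)$. Earlier guarantees, efficient or not, stop at error of order $\sigma/\alpha$. We also show that statistical query algorithms need an exponent linear in $k$.
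\end{abstract}

\section{Introduction}

In \emph{list-decodable linear regression} (LDR) we receive $n$ labeled examples in $\R^d\times\R$. At least $\alpha n$ of them, with $\alpha\in(0,1/2]$, are i.i.d.\ inliers obeying
\[
y=\ip{\ell^\star,x}+\xi ,
\]
where the noise $\xi$ has scale $\sigma$. An adversary who has seen the inliers supplies the others. The task is to return a short list containing a good estimate of $\ell^\star$.

Pourali, Hashemian and Ardeshir-Larijani~\cite{PHA} state that a list of size $O(1/\alpha)$ with error $O(\kappa(\Sigma)\sigma\sqrt{(d+\log(1/\delta))/(\alpha n)})$ can be computed in near input-sparsity time. This statement is false. It contradicts a lower bound of Diakonikolas et al.~\cite[Theorem 2.4]{DKPPS} that holds for every $n$; see also Theorem~\ref{thm:lower} below. (Lemma~7 of~\cite{PHA} allows any constant fraction of good blocks, whereas a median needs a majority.) The best published guarantee that we know has error of order $\sigma/\alpha$ and takes time $d^{\mathrm{poly}(1/\alpha)}$~\cite{KKK}. That error exceeds the noise level and does not decrease with $n$.

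We show that vanishing error is nevertheless achievable for Gaussian covariates, with a list whose size does not depend on $d$, and we determine its price.

\begin{theorem}\label{thm:intro}
Let the inlier covariates be $N(0,\Sigma)$ with $\Sigma\succ0$ known, let $\xi$ be independent of $x$ with $\Pr[|\xi|\le\sigma]\ge1/2$, and let $\|\Sigma^{1/2}\ell^\star\|_2\le R$. For every $k\ge1$ there is $m=O(k+1/\alpha)$ for which the following holds. Given $n\ge(d+m)^{O(m)}\log(1/\delta)$ samples, Algorithm~\ref{alg} runs in time $(d+m)^{O(m)}\polylog(1/\delta+R/\sigma)$ and outputs at most $e^{O(k)}/\alpha$ vectors. With probability at least $1-\delta$, one of them satisfies
\[
\|\Sigma^{1/2}(\hat\ell-\ell^\star)\|_2\le\frac{2\sigma}{\alpha\sqrt k}.
\]
\end{theorem}

For a list of size $L\ge C/\alpha$ the error is thus $O(\sigma/(\alpha\sqrt{\log(\alpha L)}))$. By Theorem~\ref{thm:lower}, this is optimal up to an absolute constant whenever $d\ge C\log L$, even with unlimited data and time. The case $k=1$ gives list size $O(1/\alpha)$ and error $O(\sigma/\alpha)$ in time $(d+1/\alpha)^{O(1/\alpha)}$. At the other end, $k=c\log n/\log d$ gives vanishing error in less than input-sparsity time.

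\begin{corollary}\label{cor:rate}
Let $d\ge1/\alpha$ and $d^{C/\alpha}\le n\le e^d$. In time $\sqrt n\,\polylog(2+R/\sigma)$ one can output $n^{O(1/\log d)}$ vectors, one of which has error $O\big(\frac\sigma\alpha\sqrt{\log d/\log n}\big)$ with probability $0.99$.
\end{corollary}

We assume more about the covariates than~\cite{PHA} and obtain a slower rate than is stated there. Both changes are needed. Unless the list is exponential in $d$, the error is $\Omega(\sigma/(\alpha\sqrt{\log n}))$, and it is $\Omega(\sigma/\alpha)$ for every $n$ if $\Sigma$ is unknown.

Conceptually, the difficulty is that the inliers with a given residual occupy only a thin slab of covariate space. We build univariate polynomial tests that detect such slabs against \emph{every} low-degree background, even a signed one. A perceptron uses these tests to produce a Hermite polynomial of degree $\Theta(m)$ that has correlation $e^{-O(m)}$ with the direction of the current error. Because this degree is high, a random gradient of the polynomial has \emph{constant} correlation with that direction with probability $e^{-O(m)}$. A packing inequality then limits the number of candidates that cannot be improved in this way.

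Sections~\ref{sec:notation} and~\ref{sec:prev} give notation and earlier work. Section~\ref{sec:cert} constructs the tests, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} lists open questions.

\section{Notation and Assumptions}\label{sec:notation}

After whitening we take $\Sigma=I$. The algorithm knows $\alpha$, $\sigma>0$, $R$, $k$ and $\delta\le1/2$. The outliers may depend on the inliers but not on the algorithm's randomness. We count real arithmetic operations, with random access to the sample. Gaussian sampling, eigendecomposition and univariate root finding are treated as polynomial-time primitives. All constants $c,C,c_0,C_0,\dots$, including those in $O(\cdot)$, are absolute. A set is $\Delta$-\emph{separated} if its pairwise distances are at least $\Delta$.

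For a measure $\nu$ we write $\nu(F)=\int F\,d\nu$. The standard Gaussian measure on $\R$ or $\R^d$ is $\gamma$, and $\varphi_\sigma$ is the density of $N(0,\sigma^2)$. Norms and inner products of functions are those of $L^2(\gamma)$. Let $h_j$ be the orthonormal Hermite polynomials. Let $\cH_j$ be the span of the $d$-variate Hermite polynomials of degree exactly $j$. For a unit vector $v$, the function $h_j^v(x)=h_j(\ip{v,x})$ is a unit vector of $\cH_j$.

We use three standard facts. In the last two, polynomials are univariate and may be complex.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A real polynomial $F$ of degree $j$ satisfies $\|F\|\le3^j\gamma(|F|)$, by hypercontractivity~\cite{OD}. Applying this to $F-\gamma(F)$ and using Cauchy--Schwarz gives $\gamma\{F\ge\gamma(F)\}\ge9^{-j}/4$.
\item If $\deg u\le M$ and $\deg p<M$, then $\|up\|\le\|u\|\max_{|z|\le3\sqrt M}|p(z)|$. Indeed, Gauss--Hermite quadrature with $2M$ nodes is exact up to degree $4M-1$, and its nodes lie in $[-3\sqrt M,3\sqrt M]$~\cite{Sz}.
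\item If $p_1,p_2$ have degree $O(m)$, then $\|p_1p_2\|=e^{\pm O(m)}\|p_1\|\|p_2\|$. Indeed, by Nikolskii's inequality and Chebyshev's growth bound, $\|p\|$ is within $e^{O(m)}$ of the maximum of $|p|$ on $[-\sqrt m,\sqrt m]$. It is therefore within $e^{O(m)}$ of the largest coefficient of $p(\sqrt m\,\cdot)$ in modulus. The latter is multiplicative up to $e^{O(m)}$ by Gelfond's lemma~\cite[Section 1.6]{BG}.
\end{enumerate}

\section{Previous Works}\label{sec:prev}

Karmalkar, Klivans and Kothari~\cite{KKK} and Raghavendra and Yau~\cite{RY} gave the first efficient algorithms for LDR, using sum-of-squares relaxations. Bakshi and Kothari~\cite{BK} improved the dependence on accuracy in the noiseless case. Ivkov and Kothari~\cite{IK} obtained exact noiseless recovery with unknown covariance. These results cover more covariate distributions than ours, but none gives error below order $\sigma/\alpha$ under noise. Diakonikolas et al.~\cite{DKPPS} gave an inefficient estimator, an error lower bound of $\Omega(\sigma/(\alpha\sqrt{\log(1/\alpha)}))$ for lists of size $\mathrm{poly}(1/\alpha)$, and a statistical query (SQ) lower bound of $d^{\Omega(1/\sqrt\alpha)}$. Fully polynomial time is possible when the data come in batches~\cite{DJKS,DKKLP} or from a mixture of regressions~\cite{CQW}.

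\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Error & List size & Samples & Time\\
\midrule
\cite{KKK}, for $\|\ell^\star\|_2\le1$\quad & $O(\sigma/\alpha)+\zeta$ & $O(1/\alpha)$ & $(d/\alpha\zeta)^{O((\alpha\zeta)^{-4})}$\quad & $(d/\alpha\zeta)^{O((\alpha\zeta)^{-8})}$\\
\cite{DKPPS} & $O(\frac\sigma\alpha\sqrt{\log(1/\alpha)})$\quad & $O(1/\alpha)$ & $O(d/\alpha^3)$ & inefficient\\
This work, $k=1$ & $O(\sigma/\alpha)$ & $O(1/\alpha)$ & $(d+1/\alpha)^{O(1/\alpha)}$ & $(d+1/\alpha)^{O(1/\alpha)}$\\
This work, any $k$ & $O(\sigma/(\alpha\sqrt k))$ & $e^{O(k)}/\alpha$\quad & $(d+m)^{O(m)}$ & $(d+m)^{O(m)}$\\
\bottomrule
\end{tabular}
\vspace{5pt}
\caption{Guarantees for standard Gaussian covariates, with $m=O(k+1/\alpha)$. Factors polylogarithmic in $1/\delta$ and $R/\sigma$ are omitted.}
\end{table}

The closest work is that of Chen, Compton, Kane and Li~\cite{CCKL}, who introduced the trade-off between list size and accuracy. For the mean of $N(\mu,I)$ they reach error $\eps$ with $L=\exp(O(\log^2(1/\alpha)/\eps^2))$ candidates, in time $d^{O(\log L)}+\exp\exp(\tilde O(\log L))$. Like them, we filter on Hermite features and use Sudakov's inequality. Their result does not apply to regression by conditioning on $y$, because the conditional covariance is then no longer the identity and depends on $\ell^\star$.

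Several other tools are borrowed. The filter originates in~\cite{DKKLMS}. Random steps along directions extracted from Hermite moments are used for halfspaces in~\cite{DKKTZ,DRZ}. Shrinking a common radius around a list of candidates is used for mixtures in~\cite{DK20}. Lemma~\ref{lem:grad} is in the spirit of the rounding of high-order moments in~\cite{BKS}. Lemma~\ref{lem:env} uses the classical proof of Kolmogorov's inequality for conjugate functions. Our main new ingredients are Proposition~\ref{prop:cert} and its use in Lemmas~\ref{lem:perc} and~\ref{lem:wit}.

\section{Polynomial Certificates}\label{sec:cert}

This section is one-dimensional. Think of $z$ as the coordinate of $x$ along the unknown direction, of $y$ as a rescaled residual with noise at most $\tau$, and of $f\,d\gamma$ as a low-degree guess for the law of $z$. We first bound $|f|$ by a squared modulus that is not too wasteful.

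\begin{lemma}\label{lem:env}
For every real polynomial $f\ne0$ of degree at most $m$ there is a complex polynomial $g$ of degree at most $m$ such that $\omega=f/|g|^2$ satisfies $|\omega|\le1$ almost everywhere on $\R$, and
\[
\int_{-\sqrt m}^{\sqrt m}|\omega|^{-1/2}\,dz\le4\pi\sqrt m .
\]
\end{lemma}

\begin{proof}
Write $f=\pm|g_0|^2g_1g_2$ on $\R$. Here $g_0$ takes one root from each non-real conjugate pair, and the sorted real roots are dealt alternately to the real polynomials $g_1$ and $g_2$. Rescale these two, keeping their product, so that $\Phi=g_1/g_2$ has $|\Phi(i\sqrt m)|=1$. Put $g=g_0(g_1+ig_2)/\sqrt2$. Then $|\omega|=2/(|\Phi|+|\Phi|^{-1})\le1$ on $\R$.

For $z$ in the upper half-plane, $\arg(z-t)\in(0,\pi)$ increases with $t\in\R$. Up to a constant, $\arg\Phi$ is an alternating sum of these angles, so it stays in a fixed interval of length $\pi$. Hence each of $\Phi^{1/2}$ and $\Phi^{-1/2}$ can be multiplied by a unimodular constant to give an analytic function $\Psi$ with $|\Psi|\le\sqrt2\operatorname{Re}\Psi$. A positive harmonic function dominates the Poisson integral of its boundary values. So the Poisson integral of $|\Phi|^{\pm1/2}$ at $i\sqrt m$ is at most $\sqrt2$. The claim follows because $|\omega|^{-1/2}\le(|\Phi|^{1/2}+|\Phi|^{-1/2})/\sqrt2$ and the Poisson kernel is at least $1/(2\pi\sqrt m)$ on $[-\sqrt m,\sqrt m]$.
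\qed\end{proof}

The next proposition gives tests $q_y$, each of mean at most one under $f\,d\gamma$, whose value is large on average when $y$ tracks $z$. Its bounds do not depend on the size or the sign of $f$.

\begin{proposition}\label{prop:cert}
There are an integer $C_0\ge3$ and $c_0\in(0,1/2]$ with the following property. Let $f$ be a real polynomial of degree at most $m$ with $\gamma(f)=1$, and let $1/\sqrt m\le\tau\le\sqrt m$. In time $\mathrm{poly}(m)$ one can construct real polynomials $(q_y)_{y\in\R}$ and $\uq$, of degree at most $C_0m$ and norm at most $e^{C_0m}$, such that:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $q_y\ge0$ and $\gamma(fq_y)\le1$ for all $y$, and $q_y=0$ for $|y|>C_0\sqrt m$;
\item $\uq(z)\le q_y(z)$ whenever $|y-z|\le\tau$;
\item $\gamma(f\uq)\ge c_0\sqrt m/\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $g$ and $\omega$ from Lemma~\ref{lem:env}. Let $K$ be a large absolute integer, $J=2Km$ and $M=16K^3m$.

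\emph{Step 1: localized multiples of $g$.} Cut $[-\sqrt m,\sqrt m]$ into $J$ cells $I_j$ of length $w=1/(K\sqrt m)$, with centers $z_j$. Define
\[
\psi_j(z)=\sqrt{2/w}\,\cos\big(\pi(z-z_j)/w\big)\mathbf 1_{I_j}(z),\qquad e_j=\psi_j/\sqrt{\varphi_1}.
\]
The $e_j$ are orthonormal, and
\[
\sum_i i\ip{e_j,h_i}^2=\|e_j'\|^2=\int(\psi_j'+z\psi_j/2)^2dz\le16K^2m .
\]
So $e_j$ has squared distance at most $1/K$ from the complex polynomials of degree at most $M$. Among these, the multiples of $g$ form a subspace of codimension at most $m$. Let $u_j$ be the projection of $e_j$ onto this subspace, and let $\delta_j=\|e_j-u_j\|$. Then $\|u_j\|\le1$, and Bessel's inequality gives $\sum_j\delta_j^2\le J/K+m\le2J/K$.

\emph{Step 2: damping the tails.} With $t=(z-z_j)/(4\sqrt M)$, let
\[
a_j(z)=\frac{\sin((2m+1)\arcsin t)}{(2m+1)t},\qquad s_j=|u_j/g|^2a_j^2 .
\]
The function $a_j$ is a polynomial of degree $2m$, and $a_j\ge2/\pi$ on $I_j$. For $|z|\le3\sqrt M$ we have $|a_j|\le1$ and $|(z-z_j)a_j|\le\rho_0:=8K^{3/2}/\sqrt m$. On $\R$, $s_j$ is a nonnegative polynomial of degree $O(m)$, and $fs_j=\omega|u_j|^2a_j^2$. By (F2),
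\begin{equation}\label{eq:loc}
|\gamma(fs_j)|\le1,\qquad|\gamma\big((z-z_j)^2fs_j\big)|\le\rho_0^2 .
\end{equation}
Since $\|g\|^2\ge\gamma(|f|)\ge1$ and $\|u_ja_j\|\le1$, (F3) gives $\|s_j\|\le e^{O(m)}$.

\emph{Step 3: many cells carry mass.} We have $\|u_ja_j^2\|\le1$ by (F2), and $\|e_ja_j^2\|\le1$. Replacing the two factors $u_j$ by $e_j$, one at a time, gives
\[
\Big|\gamma(fs_j)-\int\omega\psi_j^2a_j^2\,dz\Big|\le2\delta_j .
\]
The probability density $J^{-1}\sum_j\psi_j^2$ is at most $1/\sqrt m$. Under it, $|\omega|^{-1/2}$ has mean at most $4\pi$, so $|\omega|$ has mean at least $1/160$ by Jensen's inequality. Also, $\omega$ has constant sign on all but at most $m$ cells. For $K$ large, therefore,
\[
\frac1J\sum_j|\gamma(fs_j)|\ge\frac4{\pi^2}\Big(\frac1{160}-\frac1{2K}\Big)-2\sqrt{\frac2K}\ge\frac1{500}.
\]
By~\eqref{eq:loc}, at least $J/1000$ indices satisfy $|\gamma(fs_j)|\ge1/1000$.

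\emph{Step 4: the tests.} If some $\gamma(fs_j)\le-1/1000$, take $q_y=0$ and $\uq=-1000\,m\,s_j$. Then (c) holds because $m\ge\sqrt m/\tau$.

Otherwise at least $J/1000$ indices have $\gamma(fs_j)\ge1/1000$. Put $\rho=50\rho_0=O(\tau)$. From these indices, greedily choose a set $S$ whose centers are more than $2(\rho+\tau)$ apart. Then $|S|=\Omega(Jw/\tau)=\Omega(\sqrt m/\tau)$. Let $q_y=s_j$ if $j\in S$ and $|y-z_j|\le\rho+\tau$, and let $q_y=0$ if there is no such $j$. Let
\[
\uq(z)=\sum_{j\in S}s_j(z)\big(1-(z-z_j)^2/\rho^2\big).
\]
Part (a) follows from~\eqref{eq:loc}. The $j$-th summand of $\uq$ is positive only if $|z-z_j|<\rho$. In that case no other summand is positive, and $q_y=s_j$ whenever $|y-z|\le\tau$. This proves (b). By~\eqref{eq:loc}, each summand contributes at least $1/1000-1/2500$ to $\gamma(f\uq)$, which proves (c).
\qed\end{proof}

\section{Algorithm}\label{sec:alg}

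The algorithm has four modules: (i) \emph{filtering}; (ii) a search for \emph{witnesses}, which show that the data near a candidate are sparse; (iii) \emph{expansion} of a witnessed candidate into better ones; and (iv) \emph{list generation} from the remaining candidates.

\paragraph{Parameter settings.}
Let $m=\lceil C_1(k+1/\alpha)\rceil$, where $C_1$ is large in terms of $C_0$, $c_0$ and the constant $C_2$ of Lemma~\ref{lem:pack}. Put $D=C_0m$, $Q=(d+m)^m$ and
\[
\mu=\frac{c_0e^{-m}}4,\qquad\eta=\frac{\mu^2e^{-2C_0m}}{32(D+1)},\qquad A=\frac{16}{\alpha\eta},\qquad B=\sqrt m\,e^{C_0m}\big(\sqrt{4A/\alpha}+2\big).
\]
These four numbers are $e^{\pm O(m)}$, so there is an absolute $a\ge1$ with $2DB/\mu\le a^m$. Put $c_1=1/(17a^2)$ and $\vartheta=\sqrt{1-c_1^2/4}$. Choose $Z=C\sqrt{d+m}$ so that the ball $\mathcal X=\{\|x\|_2\le Z\}$ has $\gamma(\mathcal X)\ge1-\eta/4$.

The algorithm runs in \emph{phases}. A phase uses a noise bound $\bar\sigma\ge\sigma$ and sets
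\[
\eps=\frac{\bar\sigma}{\alpha\sqrt k},\qquad\Lambda=\frac{192C_0\bar\sigma}{c_0\alpha}.
\]
Its \emph{levels} have radii $r=4\bar\sigma\vartheta^t/\alpha$ for $t=0,1,\dots$, and parameters
\[
\tau=\frac{2\bar\sigma}r+\frac1{\sqrt m},\qquad W=C_0r\sqrt m,\qquad\lambda=\frac{c_0\sqrt m}{2\tau},\qquad L_r=\Big\lceil\frac\Lambda We^{C_2(1+\Lambda^2/\eps^2)}\Big\rceil .
\]
Levels continue as long as $\tau\le\sqrt m$. There are $H=O(\log m)$ of them, and the values of $\tau$ are the same in every phase. A level is \emph{coarse} if $\lambda\ge8/\alpha$ and \emph{fine} otherwise.

\paragraph{Filtering.}
Draw $n_0=\lceil Q^C\log(1/\delta)\rceil$ examples uniformly without replacement, and put $n_1=\lceil\alpha n_0/4\rceil$. Let $P$ give mass $1/n_1$ to each drawn example with $x\in\mathcal X$. While some polynomial $F(x)$ of degree at most $D$ has $P(F^2)>A\|F\|^2$, multiply the mass at each point by $1-F(x)^2/\max_{\operatorname{supp}P}F^2$. Each round is an eigenvalue computation and removes a point. At the end,
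\begin{equation}\label{eq:P}
P(1)\le4/\alpha,\qquad P(F^2)\le A\|F\|^2\quad\text{whenever }\deg F\le D .
\end{equation}
Also draw $n_1$ synthetic points from $\gamma$, and let $\nu_0$ give mass $1/n_1$ to those in $\mathcal X$.

\paragraph{Witnesses.}
Given $b_1,\dots,b_L\in\R^d$, $W>0$ and $x$, scan the values $\ip{b_l,x}$ in increasing order, breaking ties by index. Keep the first value, and then each value that exceeds the last kept one by more than $2W$. Let $\chi_l(x)\in\{0,1\}$ indicate that the $l$-th value is kept. Then $\pack(x):=\sum_l\chi_l(x)$ is the largest number of these values with pairwise gaps above $2W$. Any such $\chi_l$ with $L\le e^m$ is called a \emph{selector}; taking $L=1$ gives the constant selector $1$. At a given level, a selector $\chi$ is a \emph{witness} for $b\in\R^d$ if
\begin{equation}\label{eq:wit}
\nu_0(\chi)\ge e^{-m}\qquad\text{and}\qquad P\{\chi(x)=1,\ |y-\ip{b,x}|\le W\}\le\lambda\,\nu_0(\chi).
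\end{equation}

\paragraph{Expansion.}
Fix a cubic lattice in $\cH_1\times\dots\times\cH_m$ with covering radius $\mu^2/(6\sqrt mB^2)$. Let $\Theta$ be the set of its points of norm at most $2\sqrt m$. For $\theta\in\Theta$ and $x\in\R^d$, put
\[
f_x(z)=1+\sum_{j=1}^m\theta_j(x)h_j(z).
\]
Let $q_{x,y}$ and $\uq_x$ be the polynomials that Proposition~\ref{prop:cert} constructs from $f_x$ and $\tau$.

The procedure $\textsc{Expand}(b,\chi)$ tries every $\hat r$ in a grid of $[r/2,r]$ with mesh $r/(2Z\sqrt m)$. It sets $\tilde y=(y-\ip{b,x})/\hat r$, starts from $\theta=0$, and performs $\lceil2mB^2/\mu^2\rceil+1$ iterations. An iteration computes $\Gamma_j\in\cH_j$ for $0\le j\le D$, defined by
\begin{equation}\label{eq:Gamma}
\ip{\Gamma_j,F}=P\big(\chi(x)\ip{q_{x,\tilde y},h_j}F(x)\big)-\nu_0\big(\chi(x)\ip{\uq_x,h_j}F(x)\big),\qquad F\in\cH_j .
\end{equation}
It records $\Gamma_{m+1},\dots,\Gamma_D$. It then moves $\theta$ to the lattice point nearest to $\theta+(\mu/B^2)(\Gamma_1,\dots,\Gamma_m)$, and the iterations stop early if this point is outside $\Theta$.

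The \emph{children} of $b$ are $b$ itself and the points
\[
b\pm\frac{c_1r}2\cdot\frac{\nabla\Gamma(x)}{\|\nabla\Gamma(x)\|_2},
\]
for every recorded $\Gamma$ and each of $e^{Cm}$ fresh points $x\sim\gamma$ with $\nabla\Gamma(x)\ne0$.

\paragraph{List generation.}
At each level, candidates are expanded until those that remain are covered by fewer than $L_r$ balls of radius $\eps$. The centers of these balls enter the list.

\begin{algorithm}[ht]
\caption{High-Accuracy List-Decodable Regression}\label{alg}
\begin{algorithmic}[1]
\State Compute $P$ and $\nu_0$; set $j_0\gets\lceil\log_2(2+R/\sigma)\rceil$, $\delta'\gets\delta/(2j_0+2)$, $\mathcal L\gets\{0\}$
\For{$\bar\sigma=2^{j_0}\sigma,\dots,2\sigma,\sigma$}\Comment{phases}
 \State $\cB\gets\lceil\log_2(1/\delta')\rceil$ copies of each point of $\mathcal L$; then $\mathcal L\gets\emptyset$
 \For{each level $r$, in decreasing order}
  \If{the level is coarse} run $\textsc{Expand}(b,1)$ for every $b\in\cB$
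  \Else
   \While{a greedy maximal $\eps$-separated set $\mathcal N\subseteq\cB$ has $|\mathcal N|\ge L_r$}
    \State Take $b_1,\dots,b_{L_r}\in\mathcal N$ and find $l$ such that $\chi_l$ is a witness for $b_l$ (abort if none exists)
    \State Run $\textsc{Expand}(b_l,\chi_l)$ and remove this copy of $b_l$ from $\cB$
   \EndWhile
   \State $\mathcal L\gets\mathcal L\cup\mathcal N$
  \EndIf
  \State $\cB\gets$ the multiset of children produced at this level
 \EndFor
\EndFor
\State\Return $\mathcal L$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{sec:analysis}

The analysis has three layers. We first isolate one event on the sample that serves every call of \textsc{Expand}. We then show that expanding a candidate near $\ell^\star$ yields a nearer one. Finally, we show that every large separated set of candidates contains one with a witness.

Let $\mathcal A$ be the family of all sets
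\[
\{\chi=1\},\qquad\{x:\chi(x)=1,\ \uq_x(\ip{v,x})>t\},\qquad\{F^2>t\}.
\]
Here $\chi$ is a selector, $\uq_x$ comes from any $\theta\in\Theta$ and any level, $v$ is a unit vector, $t\in\R$ and $\deg F\le D$. Call a measure $\nu$ on $\mathcal X$ \emph{regular} if $|\nu(S)-\gamma(S)|\le\eta$ for all $S\in\mathcal A$, and $\nu(F^2)\le2\|F\|^2$ whenever $\deg F\le D$. Uniformity over $\mathcal A$ is what allows the outliers, and hence $\theta$, $\chi$ and $v$, to depend on the inliers.

\begin{lemma}\label{lem:reg}
With probability at least $1-\delta/2$, the measure $\nu_0$ is regular, and there is a measure $P_1\le P$, supported on $\{|y-\ip{\ell^\star,x}|\le\sigma\}$, whose $x$-marginal $\nu_1$ is regular.
\end{lemma}

\begin{proof}
By a Chernoff bound, the drawn examples include $n_1$ inliers with $|\xi|\le\sigma$, except with probability $e^{-\Omega(\alpha n_0)}$. Let $G$ be the first $n_1$ of them in order of generation. Their covariates are i.i.d.\ from $\gamma$, because the noise and the subsampling are independent of the covariates.

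Let $N=\binom{d+D}D=Q^{O(1)}$. A selector is a Boolean function, depending only on $(L,l)$, of the signs of $O(e^{2m})$ affine functions. For fixed $\theta$ and $\tau$, the functions $x\mapsto\uq_x(\ip{v,x})$ lie in a space of dimension at most $N$, as one sees by expanding in monomials of $v$. Also $\log|\Theta|=Q^{O(1)}$. By Sauer's lemma, the sets $S\cap\mathcal X$ with $S\in\mathcal A$ therefore have VC dimension $V=Q^{O(1)}$. Since $|h_j(z)|\le(|z|+\sqrt j)^j$, there is $1\le U\le Q^{O(1)}$ such that $F^2\le U\|F\|^2$ on $\mathcal X$ whenever $\deg F\le D$.

The VC inequality~\cite{Ver} bounds all empirical deviations on this family by $C\sqrt{(V+\log(1/\delta))/n_1}\le\eta/(4U)$, with probability $1-\delta/8$. Apply it to $G$ and to the synthetic points. Both empirical measures, restricted to $\mathcal X$, are then within $\eta/2$ of $\gamma$ on $\mathcal A$. For $\|F\|=1$, both satisfy $\nu(F^2)=\int_0^U\nu\{F^2>t\}\,dt\le2$.

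In each filtering round, $G$ therefore bears at most a $2/A$ fraction of the removed mass. In total it loses at most $(2/A)(4/\alpha)=\eta/2$. Take $P_1$ to be the part of $P$ carried by $G$.
\qed\end{proof}

From now on we condition on this event. The next lemma shows that the perceptron must at some point record a polynomial correlated with the error direction.

\begin{lemma}\label{lem:perc}
Let $\chi$ be a witness for $b$. Suppose that $\ell^\star-b=sv$, where $\|v\|_2=1$ and $r/2\le s\le r$. Then $\textsc{Expand}(b,\chi)$ records some $\Gamma_j\ne0$ with $m<j\le D$ and $\ip{\Gamma_j,h_j^v}\ge a^{-j}\|\Gamma_j\|$.
\end{lemma}

\begin{proof}
Consider the grid value $\hat r$ nearest to $s$. On the support of $P_1$,
\[
|\tilde y-\ip{v,x}|\le\sigma/\hat r+|s/\hat r-1|\,Z\le\tau .
\]
Fix an iteration. Write $\Gamma_{\rm low}=(\Gamma_1,\dots,\Gamma_m)$ and $\theta^\star=(h_1^v,\dots,h_m^v)$. By~\eqref{eq:P}, regularity and Cauchy--Schwarz, $\Gamma_{\rm low}$ and each $\Gamma_j$ have norm at most $B$.

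We first evaluate at $\theta$. The test $q_{x,\tilde y}$ vanishes unless $|y-\ip{b,x}|\le W$. Proposition~\ref{prop:cert}(a,c), condition~\eqref{eq:wit} and $\lambda\ge c_0/2$ give
\begin{equation}\label{eq:cut}
\Gamma_0+\ip{\Gamma_{\rm low},\theta}=P\big(\chi\,\gamma(f_xq_{x,\tilde y})\big)-\nu_0\big(\chi\,\gamma(f_x\uq_x)\big)\le(\lambda-2\lambda)\,\nu_0(\chi)\le-2\mu .
\end{equation}

We next evaluate at the truth. Let $Y(x)=\chi(x)\max\{\uq_x(\ip{v,x}),0\}$. The tests are nonnegative at every data point, so Proposition~\ref{prop:cert}(b) gives
\[
\sum_{j=0}^D\ip{\Gamma_j,h_j^v}=P\big(\chi\,q_{x,\tilde y}(\ip{v,x})\big)-\nu_0\big(\chi\,\uq_x(\ip{v,x})\big)\ge\nu_1(Y)-\nu_0(Y).
\]
Since $Y^2\le e^{2C_0m}\sum_{j\le D}(h_j^v)^2$, we have $\nu_0(Y^2)\le2(D+1)e^{2C_0m}=\mu^2/(16\eta)$. Moreover, $\{Y>t\}\in\mathcal A$ for all $t\ge0$, and $Y\le\min\{Y,T\}+Y^2/(4T)$. Taking $T=\mu/(8\eta)$,
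\[
\nu_0(Y)-\nu_1(Y)\le2\eta T+\frac{\mu^2}{64\eta T}\le\frac\mu2 .
\]
Thus $\sum_{j=0}^D\ip{\Gamma_j,h_j^v}\ge-\mu/2$.

Suppose that $\sum_{j>m}\ip{\Gamma_j,h_j^v}\le\mu/2$ in every iteration. Subtracting~\eqref{eq:cut} gives $\ip{\Gamma_{\rm low},\theta^\star-\theta}\ge\mu$. The quantity $\|\theta-\theta^\star\|^2$ starts at $m$. Each update lowers it by at least $\mu^2/B^2$, and rounding raises it by at most $\mu^2/(2B^2)$. So $\theta$ never leaves $\Theta$, and the quantity is negative after the last iteration, which is impossible.

Hence in some iteration some $j>m$ has $\ip{\Gamma_j,h_j^v}\ge\mu/(2D)\ge a^{-m}B\ge a^{-j}\|\Gamma_j\|$.
\qed\end{proof}

Because the degree exceeds $m$, the base $a$ is an absolute constant. A random gradient converts this correlation into a constant angle.

\begin{lemma}\label{lem:grad}
Let $j\ge1$, and let $F\in\cH_j$ satisfy $\|F\|=1$ and $\ip{F,h_j^v}\ge a^{-j}$. With probability $e^{-O(j)}$ over $x\sim\gamma$, we have $|\ip{\nabla F(x),v}|\ge c_1\|\nabla F(x)\|_2>0$.
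\end{lemma}

\begin{proof}
Write $x=zv+x_\perp$ and $F=\sum_{i=0}^jh_i(z)F_i(x_\perp)$, where $F_i$ is a Hermite polynomial of pure degree $j-i$ on $v^\perp$. Then $\sum_i\|F_i\|^2=1$ and $\|F_j\|\ge a^{-j}$. The event $z\in[2a^2\sqrt j,4a^2\sqrt j]$ has probability $e^{-O(j)}$. Fix such a $z$.

The ratios $\varrho_i=\sqrt i\,h_i(z)/h_{i-1}(z)$ obey $\varrho_1=z$ and $\varrho_{i+1}=z-i/\varrho_i$. By induction, $z/2\le\varrho_i\le z$ for $i\le j$. Hence $h_i(z)\ge a^2h_{i-1}(z)>0$ and $h_i'(z)=\sqrt i\,h_{i-1}(z)\ge ih_i(z)/z$.

Put $w_i=\|F_i\|^2h_i(z)^2$. Then $\sum_{i\le j/2}w_i\le a^{-2j}h_j(z)^2\le w_j$, so the indices $i>j/2$ carry at least half of $\sum_iw_i$. Taking expectations over $x_\perp$ and using orthogonality,
\[
\E(\partial_vF)^2\ge\sum_i\frac{i^2w_i}{z^2}\ge\frac j{128a^4}\sum_iw_i,\qquad
\E\|\nabla_\perp F\|_2^2=\sum_i(j-i)w_i\le j\sum_iw_i .
\]
So $256a^4(\partial_vF)^2-\|\nabla_\perp F\|_2^2$ is a polynomial in $x_\perp$ of degree at most $2j$ with positive mean. By (F1) it is positive with probability at least $81^{-j}/4$, and then the conclusion holds.
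\qed\end{proof}

Call a candidate $b$ at level $r$ \emph{close} if $\|b-\ell^\star\|_2\le r$.

\begin{corollary}\label{cor:step}
If $b$ is close and $\chi$ is a witness for $b$, then with probability at least $1-1/(2H)$ some child of $b$ is within $\vartheta r$ of $\ell^\star$.
\end{corollary}

\begin{proof}
Let $s=\|\ell^\star-b\|_2$. If $s\le r/2$, take the child $b$. Otherwise, by Lemmas~\ref{lem:perc} and~\ref{lem:grad}, with the stated probability one of the $e^{Cm}$ draws yields a unit vector $u$ with $\ip{u,v}\ge c_1$. Then
\[
\|\ell^\star-b-(c_1r/2)u\|_2^2\le s^2-c_1^2rs+c_1^2r^2/4\le\vartheta^2r^2 .
\]
\qed\end{proof}

It remains to find witnesses. The next lemma says that many separated regressors make many distinct predictions at a random point. It holds even when the resolution $W$ is much finer than the separation $\eps$.

\begin{lemma}\label{lem:pack}
There is an absolute $C_2$ with the following property. Let $\Lambda\ge W>0$, and let $\mathcal N\subset\R^d$ be a finite $\eps$-separated set with $|\mathcal N|\ge(\Lambda/W)e^{C_2(1+\Lambda^2/\eps^2)}$. Then the function $\pack$ of $\mathcal N$ satisfies $\gamma(\pack)\ge\Lambda/W$.
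\end{lemma}

\begin{proof}
A $\Delta$-\emph{cluster} is a $\Delta$-separated set inside a ball of radius $2\Delta$. Its \emph{spread} is the expected size of a largest $\Delta$-separated subset of its values $\ip{b,x}$, for $x\sim\gamma$.

\emph{Step 1: a cluster of $K$ points has spread at least $c\sqrt{\log K}$.} Center the ball at $0$ and let $M_i=\max_{l\le i}\ip{b_l,x}$. We have $\E M_1=0$ and $0\le\E M_{i+1}-\E M_i\le4\Delta$. Sudakov's inequality~\cite{Ver} gives $\E M_K=\Omega(\Delta\sqrt{\log K})$. So $\Omega(\sqrt{\log K})$ of the means are $9\Delta$-separated. By the Gaussian Poincar\'e inequality, $\operatorname{Var}M_i\le4\Delta^2$. Hence each of the corresponding maxima is within $4\Delta$ of its mean with probability at least $3/4$, and those that are form a $\Delta$-separated set.

\emph{Step 2: combining clusters.} Suppose that $\mathcal N$ contains $I\ge\Delta/W$ disjoint $\Delta$-clusters of spread at least $J$ whose union is $\Delta$-separated. We claim that $\gamma(\pack)\ge J\Delta/(35W)$.

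Write $x=(x'+x'')/\sqrt2$ with independent $x',x''\sim\gamma$. In cluster $i$, select a largest subset $S_i$ whose values at $x'$ are $\Delta$-separated. Join two selected points if their values at $x$ differ by at most $2W$.

Condition on $x'$, and fix a selected point $b$ and a cluster $i$. The variables $\ip{b-b',x'+x''}$ with $b'\in S_i\setminus\{b\}$ are Gaussian. Their means are $\Delta$-separated, and their standard deviations lie in $[s,5s]$ for some $s\ge\Delta$. At any point, their densities therefore sum to at most
\[
\frac1{s\sqrt{2\pi}}\Big(2+\frac{5s\sqrt{2\pi}}\Delta\Big)\le\frac6\Delta .
\]
So $b$ has expected degree at most $I\cdot4\sqrt2W\cdot6/\Delta\le34IW/\Delta$. Every graph has an independent set of size at least $\sum_b1/(1+\deg b)$ (the Caro--Wei bound). Jensen's inequality now gives $\gamma(\pack)\ge IJ/(1+34IW/\Delta)\ge J\Delta/(35W)$.

\emph{Step 3: choosing the scale.} Suppose that $\gamma(\pack)<\Lambda/W$. Let $I=\lceil35\Lambda/W\rceil$ and $\Delta_i=35\Lambda2^{-i}$. Let $p_i$ be the largest size of a $\Delta_i$-separated subset of $\mathcal N$. Step~2, applied to singletons, gives $p_0<I$.

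For $i\ge1$, Step~1 provides $K_i=e^{O(4^i)}$ such that clusters of $K_i$ points have spread at least $2^i$. Cover $\mathcal N$ by $p_{i-1}$ balls of radius $2\Delta_i$, and partition a largest $\Delta_i$-separated subset according to these balls. Cut each part into clusters of size $K_i$ and a remainder of smaller size. By Step~2, fewer than $I$ clusters arise. Hence $p_i\le K_i(I+p_{i-1})$, and by induction
\[
I+p_i\le2I\prod_{l=1}^i(K_l+1)\le Ie^{O(4^i)} .
\]
The first $i$ with $\Delta_i\le\eps$ has $p_i=|\mathcal N|$ and $4^i=O(1+\Lambda^2/\eps^2)$. This is a contradiction when $C_2$ is large.
\qed\end{proof}

Distinct predictions give disjoint regions of data, and the total mass of the data is bounded. One of the regions must then be sparse.

\begin{lemma}\label{lem:wit}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item At a coarse level, the constant $1$ is a witness for every $b$.
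\item At a fine level, $r\le\eps$ and $2C_0\bar\sigma\le W<\Lambda/3$. If $b_1,\dots,b_{L_r}$ are $\eps$-separated, then some $\chi_l$ is a witness for $b_l$.
\item The last level is fine, and at that level no close candidate has a witness.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\nu_0(1)\ge1/2$ and $P(1)\le4/\alpha\le\lambda/2$.

(b) From $\lambda<8/\alpha$ we get $\tau>c_0\alpha\sqrt m/16\ge2/\sqrt m$, and so $\tau\le4\bar\sigma/r$. It follows that
\[
r<\frac{64\bar\sigma}{c_0\alpha\sqrt m}\le\eps,\qquad W<\frac\Lambda3,\qquad\frac4{\alpha\lambda}\le\frac\Lambda{6W}.
\]
From $\tau\le\sqrt m$ we get $W\ge2C_0\bar\sigma$. Since $\Lambda/\eps=O(\sqrt k)$, we have $L_r\le e^{O(k)}/\alpha\le e^m$ by the choice of $C_1$. So the $\chi_l$ are selectors.

The sets $\{\chi_l(x)=1,\ |y-\ip{b_l,x}|\le W\}$ are disjoint. If~\eqref{eq:wit} failed for every $l$, we would have
\[
\sum_l\nu_0(\chi_l)\le L_re^{-m}+P(1)/\lambda\le1+\Lambda/(6W).
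\]
By Lemma~\ref{lem:pack} and regularity, the same sum is at least $\Lambda/W-L_r\eta\ge\Lambda/W-1$. This contradicts $\Lambda/W>3$.

(c) Since $\vartheta>1/2$, the last level has $\tau>\sqrt m/2$, and so $\lambda<c_0\le1/2$. Let $b$ be close, and write $\ell^\star-b=sv$ with $0\le s\le r$ and $\|v\|_2=1$. On the support of $P_1$, the bound $|\ip{v,x}|\le2\sqrt m$ implies $|y-\ip{b,x}|\le\bar\sigma+2r\sqrt m\le W$. If $\nu_0(\chi)\ge e^{-m}$, then regularity and $\eta\le e^{-2m}$ give
\[
P\{\chi=1,\ |y-\ip{b,x}|\le W\}\ge\nu_1(\chi)-\nu_1\{\ip{v,x}^2>4m\}\ge\nu_0(\chi)-3\eta-2e^{-2m}>\nu_0(\chi)/2 .
\]
Thus~\eqref{eq:wit} fails.
\qed\end{proof}

The next two statements together prove Theorem~\ref{thm:intro}.

\begin{theorem}[Sample complexity and runtime]\label{thm:time}
Algorithm~\ref{alg} reads $Q^{O(1)}\log(1/\delta)$ examples and runs in time $Q^{O(1)}\polylog(1/\delta+R/\sigma)$. Every phase outputs at most $e^{O(k)}/\alpha$ vectors.
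\end{theorem}

\begin{proof}
A fine level adds fewer than $L_r\le e^{O(k)}\Lambda/W$ vectors. The values of $W$ form a geometric sequence with ratio $\vartheta$ and are at least $2C_0\bar\sigma$. So the total is $e^{O(k)}\Lambda/\bar\sigma=e^{O(k)}/\alpha$.

An expansion produces at most $de^{O(m)}$ children. A phase therefore handles at most
\[
e^{O(m)}\log(1/\delta')\cdot\big(de^{O(m)}\big)^H=Q^{O(1)}\log(1/\delta')
\]
candidates. All of its steps take time polynomial in this number, in $Q$ and in $n_0$. There are $j_0+1$ phases.
\qed\end{proof}

\begin{theorem}[Guarantee]\label{thm:main}
With probability at least $1-\delta$, the output contains some $\hat\ell$ with $\|\hat\ell-\ell^\star\|_2\le2\sigma/(\alpha\sqrt k)$.
\end{theorem}

\begin{proof}
On the event of Lemma~\ref{lem:reg}, the algorithm never aborts, and every expansion uses a witness, by Lemma~\ref{lem:wit}(a,b). Suppose that a phase starts with a point within $4\bar\sigma/\alpha$ of $\ell^\star$. For each copy of this point, follow one line of close descendants. The line \emph{breaks} if an expansion along it yields no close child.

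By Corollary~\ref{cor:step}, each expansion along a line breaks it with probability at most $1/(2H)$, conditionally on everything before. These events can thus be dominated by independent Bernoulli variables of mean $1/(2H)$, one for each copy and level. So all the lines break with probability at most $\delta'$.

By Lemma~\ref{lem:wit}(c), an unbroken line ends with a close candidate that remains in $\cB$ at the end of a fine level. The set $\mathcal N$ of that level then contains a point within $\eps+r\le2\eps$ of $\ell^\star$.

Since $2\eps\le4(\bar\sigma/2)/\alpha$, the hypothesis passes to the next phase. It holds in the first phase because $\|\ell^\star\|_2\le R$. The last phase has $\bar\sigma=\sigma$, and a union bound over the phases completes the proof.
\qed\end{proof}

\section{Lower Bounds}\label{sec:lower}

Here the noise is $N(0,\sigma^2)$, and the data are i.i.d.\ from a distribution that dominates $\alpha$ times the inlier law. Such a sample contains at least $\alpha n/2$ inliers except with probability $e^{-\alpha n/8}$, so the bounds transfer to the model of Section~\ref{sec:notation}. An SQ algorithm with tolerance $t$ receives the means of $[-1,1]$-valued functions up to an adversarial error $t$. Part~(a) below refines the argument of~\cite[Theorem 2.4]{DKPPS}. Part~(d) follows the hidden-direction method of~\cite{DKS,DKPPS}.

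\begin{theorem}\label{thm:lower}
Consider any algorithm that outputs at most $L$ vectors. In (b)--(d), assume $L\le e^{d/3}/4$. The covariance is $I$ except in (b). In each case there is an instance on which the stated bound holds with probability at least $1/2$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $d\ge C\log(2L)$, the error is at least $c\sigma/(\alpha\sqrt{\log(2+\alpha L)})$, for every $n$.
\item If it is known only that $I/2\preceq\Sigma\preceq I$, the error is at least $\sigma/(4\alpha)$, for every $n$.
\item With $n\ge2$ samples, the error is at least $c\sigma/(\alpha\sqrt{\log n})$.
\item Let $k\ge1$ be an integer. If the algorithm makes $q$ statistical queries of tolerance $t$, and $q/t^2\le\frac14(d/(k+1))^{(k+1)/2}$, the error is at least $c\sigma/(\alpha\sqrt k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $\ell^\star=\eps v$ for a unit vector $v$, and $z=\ip{v,x}$. Densities are taken with respect to $\gamma(dx)\,dy$. We use
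\begin{equation}\label{eq:env}
\int\sup_{|z|\le T}\varphi_\sigma(y-\eps z)\,dy\le1+\eps T/\sigma .
\end{equation}

(a) Take a $1$-separated set of $2L$ unit vectors. Let $T^2=2\log(2+16\alpha L)$ and $\eps=\sigma/(4\alpha T)$. By~\eqref{eq:env}, the pointwise maximum of the $2L$ inlier densities has mass at most
\[
1+\eps T/\sigma+4Le^{-T^2/2}\le1+1/(2\alpha)\le1/\alpha .
\]
So a single data distribution is valid for all $2L$ regressors. A list of $L$ vectors is at distance less than $\eps/2$ from at most half of them.

In the other parts, $v$ is uniform on the sphere. A fixed point is within $\eps/2$ of $\eps v$ with probability at most $e^{-3d/8}$. So a list independent of $v$ has error at most $\eps/2$ with probability at most $1/4$.

(b) Take $\Sigma=I-vv^\top/2$ and $\eps=\sigma/(2\alpha)$. The inlier density is $\sqrt2e^{-z^2/2}\varphi_\sigma(y-\eps z)$. Its supremum over $z$ has integral $\sqrt{2(1+\eps^2/\sigma^2)}\le1/\alpha$ in $y$. So a single data distribution is valid for all $v$.

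(c, d) Let $T=C\sqrt k$ and $\eps=\sigma/(8\alpha T)$. Define
\[
u_y(z)=\alpha\varphi_\sigma(y-\eps z)\mathbf 1\{|z|>T\},\qquad\beta(y)=(k+1)3^k\|u_y\| .
\]
Cauchy--Schwarz with weight $1+(\alpha y/\sigma)^2$, together with $u_y\le\alpha/\sigma$, gives
\[
\Big(\int\|u_y\|\,dy\Big)^2\le\pi\alpha\,\gamma\big((2+z^2)\mathbf 1\{|z|>T\}\big)=e^{-\Omega(T^2)} .
\]
Hence $\int\beta\le e^{-k}/4$ when $C$ is large.

By (F1) and the Hahn--Banach theorem, there are functions $\phi_0,\dots,\phi_k$, bounded by $3^k$, with $\ip{\phi_i,h_j}=\mathbf 1\{i=j\}$ for $i,j\le k$. The function $\tilde u_y=\sum_{i\le k}\ip{u_y,h_i}\phi_i$ is bounded by $\beta(y)$, and $u_y-\tilde u_y$ is orthogonal to $h_0,\dots,h_k$. By~\eqref{eq:env} there is a probability density
\[
p(y)\ge\alpha\sup_{|z|\le T}\varphi_\sigma(y-\eps z)+\beta(y).
\]
Let $\mathcal D_0$ have density $p(y)$, and let $\mathcal D_v$ have density $p(y)+u_y(z)-\tilde u_y(z)$. The latter has mass one and dominates $\alpha\varphi_\sigma(y-\eps z)$, so it is a valid instance.

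The total variation distance between $\mathcal D_v$ and $\mathcal D_0$ is at most $\int\beta\le e^{-k}/4$. With $k=\lceil\log n\rceil$, the laws of $n$ samples are within $1/4$ of each other. This proves (c).

For (d), let $\Delta_v=d\mathcal D_v/d\mathcal D_0-1$. Expanding in Hermite polynomials,
\[
|\mathcal D_0(\Delta_v\Delta_{v'})|\le|\ip{v,v'}|^{k+1}\int\frac{\|u_y-\tilde u_y\|^2}{p(y)}\,dy\le|\ip{v,v'}|^{k+1}\int4\beta\le|\ip{v,v'}|^{k+1}.
\]
By Schur's test, every query $\psi$ with $|\psi|\le1$ satisfies
\[
\E_v\big(\mathcal D_v(\psi)-\mathcal D_0(\psi)\big)^2\le\E|v_1|^{k+1}\le\big((k+1)/d\big)^{(k+1)/2}.
\]
Answer all queries according to $\mathcal D_0$. By Markov's inequality and a union bound, all $q$ answers are valid for $\mathcal D_v$ with probability at least $3/4$. The list computed from these answers is independent of $v$, which proves (d).
\qed\end{proof}

For $d\ge m^2$, part~(d) reads $d^{\Omega(k)}$, while Theorem~\ref{thm:intro} costs $d^{O(k+1/\alpha)}$. The two exponents agree up to a constant whenever the target error is at most $\sigma/\sqrt\alpha$.

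\section{Conclusion}\label{sec:conc}

With Gaussian covariates of known covariance, a majority of adversarial outliers does not impose an error floor. Every error $\eps\le\sigma/\alpha$ is reached by a list of size $\alpha^{-1}\exp(O(\sigma^2/(\alpha\eps)^2))$, in time polynomial in $d$ for fixed $\alpha$ and $\eps/\sigma$. The trade-off between error and list size is optimal up to constants.

Three questions are not settled here. We do not prove that the term $1/\alpha$ in the exponent is necessary. Our absolute constants are very large, so the algorithm is not a practical one. Finally, Theorem~\ref{thm:lower}(b) shows that vanishing error requires knowledge of the covariate distribution, and we do not know which other known distributions admit a similar algorithm.

\end{document}
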